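# Noise in the Responses Makes Dual Acceleration Linear in Robust Multitask Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multitask learning with a non-squared loss and a strongly convex regularizer. In the worst case, the accelerated dual method solves its inner problem order $\epsilon^{-1/2}$ times. We prove that noise in the responses reduces this dependence to $\log(1/\epsilon)$. For arbitrary fixed designs, any norm loss and any fixed strongly convex regularizer, a restarted version needs $\tilde O(\sqrt{1+L\tau})$ inner solves per digit in expectation. Here $L$ is the smoothness constant of the dual and $\tau$ is the total variation of the noise density. The proof rests on a bound for the expected sensitivity of the dual solution, which is sharp up to a constant factor. For Gaussian noise we extend this bound to every maximal monotone operator with bounded domain. This gives a linear rate without strong convexity, provided that all linear terms are perturbed. With noise in the responses only, we do not reduce the cost of an inner problem that contains both the group lasso and the nuclear norm.

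## 1. Multi-task Learning with Noisy Responses

Non-squared losses allow a single regularization parameter to serve tasks with different noise levels [10, 15]. Kang and Liu [11] combine such a loss with feature selection, temporal smoothness and a low-rank penalty:

$$
\min_{\mathbf W\in\mathbb R^{d\times m}}\mathcal J(\mathbf W)=\underbrace{\sum_{i=1}^m\|\boldsymbol y_i-\mathbf X_i\boldsymbol w_i\|_2}_{\ell(\boldsymbol y-\mathcal X\mathbf W)}+\underbrace{\lambda\|\mathbf W\|_{2,1}+\frac\gamma2\|\mathbf W\|_F^2+\frac\zeta2\sum_{i=1}^{m-1}\|\boldsymbol w_i-\boldsymbol w_{i+1}\|_2^2+\rho\|\mathbf W\|_*}_{R(\mathbf W)}.\tag{1}
$$

Here $\mathbf X_i\in\mathbb R^{n_i\times d}$, and $\mathcal X\mathbf W\in\mathbb R^N$ stacks the predictions, with $N=\sum_in_i$. Following [10], they apply an accelerated method to the dual. They prove an $O(1/k^2)$ rate in the outer iterations, and observe that few of these are needed and that the method overtakes Nesterov's smoothing [16] at high precision.

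The $O(1/k^2)$ rate [5] is optimal in high dimension for deterministic first-order methods on strongly convex bilinear problems [18]. Linear rates are known from error bounds, under polyhedral structure [12] or strict complementarity [23], but their constants can be arbitrarily poor. Almost every linear perturbation of a semialgebraic problem has quadratic growth [7, 9], again without a bound on the constant. Smoothed analysis [21] gives polynomial constants for zero-sum games with perturbed payoff matrices [3], and there are similar results for random linear programs [22]. These arguments use polyhedral geometry and randomness in the matrix.

We use only the randomness that the model already contains. With a non-squared loss, the responses enter the dual as a linear term on a bounded set, and we show that this term conditions the problem. Our results are as follows.

- For any norm $\ell$ and any $\gamma$-strongly convex $R$, the expected number of inner solves is proportional to $\log(1/\epsilon)$, with an explicit constant (Theorem 5). The designs and the regularizer must be fixed before the noise is drawn.
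- For Eq. (1) with Gaussian noise of levels $\sigma_i$, this number is $\tilde O(\sqrt{1+K})$ per digit, where $K=\sum_i\|\mathbf X_i\|_2^2\sqrt{n_i}/(\gamma\sigma_i)$ (Corollary 6).
- Every Lipschitz monotone problem on a bounded domain is solved at a linear rate after a Gaussian shift of all its linear terms. The expected cost depends on the dimension only through the Gaussian width of the domain (Theorem 8).

The closest ideas that we know are the isolation lemma of Beier and Vöcking [6] for discrete problems and the Hessian bounds for randomly smoothed potentials in [1]. Random tilts have also been used recently to find stationary points in stochastic convex optimization [4].

## 2. Smoothing by Noise

In Sections 2 and 3, $\ell$ is any norm on $\mathbb R^N$, $\mathcal X$ is any nonzero linear map, and $R$ is proper, closed and $\gamma$-strongly convex with $\gamma>0$. Let $\Theta$ be the unit ball of the dual norm of $\ell$, and let $B=\max_{\theta\in\Theta}\|\theta\|$. Unmarked norms are Euclidean. We assume that the projection $\Pi$ onto $\Theta$ is available. The *inner problem* and the dual objective are

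$$
f(\theta)=\max_{\mathbf W}\{\langle\theta,\mathcal X\mathbf W\rangle-R(\mathbf W)\},\qquad \mathcal D(\theta)=\langle\theta,\boldsymbol y\rangle-f(\theta).\tag{2}
$$

Our $\theta$ has the opposite sign to that of [11]. If $\mathbf W(\theta)$ is the inner maximizer, then $\nabla f(\theta)=\mathcal X\mathbf W(\theta)$. This gradient is Lipschitz with constant $L=\|\mathcal X\|_2^2/\gamma$. Writing $\mathcal N_\Theta$ for the normal cone, the set of dual solutions is

$$
S(\boldsymbol y)=\operatorname*{argmax}_{\theta\in\Theta}\mathcal D(\theta)=\{\theta:\boldsymbol y\in\nabla f(\theta)+\mathcal N_\Theta(\theta)\}.\tag{3}
$$

**Definition 1 (roughness)** *The roughness of the random vector $\boldsymbol y$ is $\tau=\sup_F\mathbb E\operatorname{div}F(\boldsymbol y)$, where $F:\mathbb R^N\to\Theta$ ranges over smooth maps with bounded derivatives.*

This is the total variation of the density of $\boldsymbol y$, measured in the norm $\ell$. If the density $p$ has an integrable gradient, integration by parts gives $\tau\le\int\ell(\nabla p)$. The same calculation covers two common cases.

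- For the loss in Eq. (1) and independent $\boldsymbol y_i\sim N(\bar{\boldsymbol y}_i,\sigma_i^2\mathbf I)$ with arbitrary means, $\tau\le\sum_i\sqrt{n_i}/\sigma_i$.
- For any sum of $\ell_p$ losses, $p\ge1$, and independent responses with unimodal densities bounded by $\phi$, we have $\tau\le2\phi N$. This includes uniform, Laplace and Cauchy noise.

**Definition 2 (sensitivity)** *The sensitivity at scale $r>0$ is*

$$
\omega_r(\boldsymbol y)=\frac1r\max\big\{\|\theta-\theta'\|:\ \theta\in S(\boldsymbol y+\boldsymbol u),\ \theta'\in S(\boldsymbol y),\ \|\boldsymbol u\|\le r\big\}.\tag{4}
$$

The graph of $S$ is closed, so $\omega_r$ is upper semicontinuous and hence measurable. The perturbation $\boldsymbol u$ may depend on $\boldsymbol y$, as an optimization error does. If the dual were $\mu$-strongly concave, we would have $\omega_r\le1/\mu$. Noise gives such a bound in expectation.

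**Theorem 3** *For every $r>0$, $\ \mathbb E\,\omega_r(\boldsymbol y)\le6\tau$.*

Smoothing the loss makes the dual $\mu$-strongly concave, but its bias forces $\mu$ to shrink with the target accuracy. Theorem 3 shows that $1/\tau$ plays the role of $\mu$ at every scale, with no change to the objective. The dependence on $m$, $n_i$ and $\sigma_i$ is sharp when the tasks have equal sizes and noise levels.

**Theorem 4** *For all $m,n\ge1$ and $\sigma>0$, there is an instance of Eq. (1) with $n_i=n$ and $\boldsymbol y\sim N(0,\sigma^2\mathbf I)$ such that, for all $0<r\le\sigma/(mn)$,*

$$
\mathbb E\,\omega_r(\boldsymbol y)\ge\frac{m\sqrt n}{4\sigma}\ge\frac\tau4.
$$

## 3. Restarted Dual Accelerated Method

Say that $\theta$ has *residual at most $r$* if $\theta\in S(\boldsymbol y+\boldsymbol u)$ for some $\|\boldsymbol u\|\le r$. Such a point lies within $r\omega_r(\boldsymbol y)$ of every dual solution. Algorithm 1 halves the residual in each stage. It uses Nesterov's regularization for making gradients small [17], and finds the required strength by doubling. It needs no knowledge of the noise.

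A *$\delta$-solve* at $\theta$ returns $\boldsymbol g$ with $\|\boldsymbol g-\nabla f(\theta)\|\le\delta$. It suffices to solve the inner problem to objective error $\delta^2/(2L)$ and apply $\mathcal X$. With this $\boldsymbol g$, define $\operatorname{Step}(\theta,\delta)=\Pi\big(\theta+(\boldsymbol y-\boldsymbol g)/L\big)$.

---

**Algorithm 1:** Accelerated Dual Ascent with Residual Restarts

**Data:** $\mathcal X,\boldsymbol y,R,\Theta,\epsilon$

**Result:** $\theta$ with $\mathcal J(\mathbf W(\theta))-\mathcal J^*\le\epsilon$

1. Set $\theta=\operatorname{Step}(0,LB)$, $r=2LB$ and $j=0$.
2. If $r\le\epsilon/(2B)$, return $\theta$.
3. Set $\mu=4^{-j}L$, $\delta=8^{-j}r/128$ and $q=\sqrt{\mu/(L+\mu)}$.
4. Starting from $\theta$, run $(9+4j)2^j$ accelerated projected gradient steps on $\mathcal D(\cdot)-\frac\mu2\|\cdot-\theta\|^2$. Use $\delta$-solves, stepsize $1/(L+\mu)$ and momentum $(1-q)/(1+q)$. Call the result $\hat\theta$.
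5. Set $\theta^+=\operatorname{Step}(\hat\theta,\delta)$. If $L\|\theta^+-\hat\theta\|+\delta\le r/2$, set $\theta=\theta^+$, halve $r$ and set $j=0$. Otherwise increase $j$ by one. Go to step 2.

---

**Theorem 5** *Let $\kappa=2+LB^2/\epsilon$. For every $\boldsymbol y$, Algorithm 1 returns $\theta$ with $\mathcal J(\mathbf W(\theta))-\mathcal J^*\le\epsilon$ after $O(\sqrt\kappa\log\kappa)$ inner solves. Inner objective error $LB^2\kappa^{-O(1)}$ suffices. If $\mathcal X$, $R$ and $\ell$ are fixed and $\boldsymbol y$ has roughness $\tau$, the expected number of inner solves is*

$$
O\Big(\sqrt{1+L\tau}\ \log(2+L\tau)\ \log\kappa\Big).\tag{5}
$$

*All constants are absolute.*

The method therefore keeps the worst-case rate up to a logarithm, and converges linearly on noisy data. It requires no restricted eigenvalue, sparsity, rank or complementarity condition.

**Corollary 6** *Consider Eq. (1) with $\gamma>0$, nonzero $\mathbf X_i$ and independent $\boldsymbol y_i\sim N(\bar{\boldsymbol y}_i,\sigma_i^2\mathbf I)$. Put*

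$$
K=\sum_{i=1}^m\frac{\|\mathbf X_i\|_2^2\sqrt{n_i}}{\gamma\sigma_i},\qquad\kappa=2+\sum_{i=1}^m\frac{\|\mathbf X_i\|_2^2}{\gamma\epsilon}.
$$

*An $\epsilon$-optimal $\mathbf W$ can be found with an expected $O(\sqrt{1+K}\log(2+K)\log\kappa)$ inner solves and products with $\mathcal X$ and $\mathcal X^T$. If $\lambda=0$ or $\rho=0$, each inner solve takes $O(\sqrt{1+\zeta/\gamma}\,\log\kappa)$ singular value or row thresholding steps, respectively.*

For example, if $\|\mathbf X_i\|_2^2=O(\gamma\sigma_i\sqrt{n_i})$ for all $i$, the method makes $\tilde O(\sqrt N)$ passes over the data per digit. Cutting-plane methods on the dual guarantee $\tilde O(N)$ passes and maintain dense $N\times N$ matrices [14]. When both $\lambda$ and $\rho$ are positive, Corollary 6 bounds the data passes and outer iterations only, which is also what Theorems 5 and 6 of [11] measure.

## 4. Primal-Dual Method without Strong Convexity

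Without strong convexity, or with the two penalties split, the optimality conditions form a monotone inclusion $\boldsymbol y\in T(\theta)$ rather than the minimization of a smooth dual. The Jacobian of the solution map then has a skew-symmetric part, which does not appear in the divergence used for Theorem 3. We control it by a second integration by parts. The underlying fact is that the minors of a monotone map have bounded integrals [2]. We need a form of it with no explicit dimension factor.

Let $\Theta\subset\mathbb R^N$ now be any compact convex set. Its Gaussian width is $\mathrm w(\Theta)=\mathbb E\max_{\theta\in\Theta}\langle\theta,\xi\rangle$, where $\xi\sim N(0,\mathbf I)$. Define $\omega_r$ by Eq. (4) with $S=T^{-1}$.

**Theorem 7** *Let $T$ be maximal monotone with domain contained in $\Theta$, and let $\boldsymbol y\sim N(\bar{\boldsymbol y},\sigma^2\mathbf I)$. There is an absolute constant $C$ such that, for every $r>0$,*

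$$
\mathbb E\,\omega_r(\boldsymbol y)\le C\,\mathrm w(\Theta)/\sigma.\tag{6}
$$

Suppose that $T=G+A$, where $G$ is monotone and $L$-Lipschitz on $\mathbb R^N$, and $A$ is maximal monotone with domain contained in $\Theta$. Let $\Delta$ be the diameter of $\Theta$. Algorithm 2 restarts the fast extragradient method of Lee and Kim [13], in the composite form of [8].

---

**Algorithm 2:** Anchored Extragradient with Residual Restarts

**Data:** $G,A,\boldsymbol y,\epsilon$ and $\theta_0\in\Theta$

**Result:** $\theta$ with $\operatorname{dist}(\boldsymbol y,T(\theta))\le\epsilon$

1. Set $r=2L\Delta$, $k=0$ and $\boldsymbol v_0=0$.
2. Set $\boldsymbol b=\dfrac{\theta_0+k\theta_k}{k+1}$ and $\nu=\boldsymbol b-\dfrac{k\boldsymbol v_k}{(k+1)L}$.
3. Set $\theta_{k+1}=(\mathbf I+A/L)^{-1}\big(\boldsymbol b-(G(\nu)-\boldsymbol y)/L\big)$.
4. Set $\boldsymbol v_{k+1}=L(\boldsymbol b-\theta_{k+1})+G(\theta_{k+1})-G(\nu)$ and increase $k$ by one.
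5. If $\|\boldsymbol v_k\|\le\epsilon$, return $\theta_k$. If $\|\boldsymbol v_k\|\le r$, set $\theta_0=\theta_k$, halve $r$ and set $k=0$. Go to step 2.

---

**Theorem 8** *For $G$ and $A$ as above and $\boldsymbol y\sim N(\bar{\boldsymbol y},\sigma^2\mathbf I)$, the expected number of iterations of Algorithm 2 is*

$$
O\Big(\Big(1+\frac{L\,\mathrm w(\Theta)}\sigma\Big)\log\Big(2+\frac{L\Delta}\epsilon\Big)\Big).\tag{7}
$$

To apply this to Eq. (1) with any $\gamma\ge0$, restrict to $\|\mathbf W\|_F\le R_0$. Replace the group penalty by $\lambda\|\mathbf W-\mathbf E\|_{2,1}$, add $-\langle\mathbf C,\mathbf W\rangle$, and dualize the loss and the group penalty. The shift in the resulting inclusion is $(\mathbf C,\boldsymbol y,\mathbf E)$. If all three carry independent Gaussian noise of level $\sigma$, Theorem 8 applies with

$$
L=\gamma+4\zeta+\|\mathcal X\|_2+1,\qquad\mathrm w(\Theta)\le R_0\sqrt{dm}+\sum_i\sqrt{n_i}+\lambda d\sqrt m.
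$$

Each iteration uses matrix-vector products, one singular value thresholding and projections onto balls. There is no inner loop, but the perturbations $\mathbf C$ and $\mathbf E$ are not part of the original model.

The theorem also covers bilinear games on two simplices of dimension at most $n$, with Gaussian linear terms and an arbitrary payoff matrix. There $\mathrm w(\Theta)=O(\sqrt{\log n})$. It covers penalized semidefinite programs

$$
\min\{\langle\mathbf C,\mathbf Z\rangle+\Lambda\|\mathcal A\mathbf Z-\boldsymbol b\|:\mathbf Z\succeq0,\ \operatorname{tr}\mathbf Z\le1\}
$$

with Gaussian noise in $\mathbf C$ and $\boldsymbol b$ and an arbitrary map $\mathcal A$. For order $n$ and $k$ constraints, $\mathrm w(\Theta)=O(\sqrt n+\Lambda\sqrt k)$.

## 5. Conclusion

The noise that motivates a non-squared loss also conditions its dual. For any fixed designs and strongly convex regularizer, restarted dual acceleration has an explicit linear rate in expectation. The same mechanism works for monotone problems with bounded domain when all linear terms carry Gaussian noise. Two questions remain. We proved that the sensitivity bound is sharp, but not that the iteration counts are optimal among all algorithms. We also do not know whether noise in the responses alone can speed up the inner problem when it contains both nonsmooth penalties.

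## Appendix A. Proof of Theorem 3

Let $V(\boldsymbol y)=\max_{\theta\in\Theta}\{\langle\theta,\boldsymbol y\rangle-f(\theta)\}$. This function is convex and Lipschitz, and $S(\boldsymbol y)\subseteq\partial V(\boldsymbol y)\subseteq\Theta$. For $\xi\sim N(0,\mathbf I)$, put $V_t(\boldsymbol y)=\mathbb E_\xi V(\boldsymbol y+\sqrt t\,\xi)$.

Fix $\boldsymbol y$. Take $\theta\in S(\boldsymbol y+\boldsymbol u)$ with $\|\boldsymbol u\|\le r$ and $\theta'\in S(\boldsymbol y)$, and let $\boldsymbol v=\theta-\theta'$. For every $\boldsymbol z$, two subgradient inequalities give

$$
V(\boldsymbol y+\boldsymbol z)\ge V(\boldsymbol y+\boldsymbol u)+\langle\theta,\boldsymbol z-\boldsymbol u\rangle\ge V(\boldsymbol y)+\langle\theta',\boldsymbol z\rangle+\langle\boldsymbol v,\boldsymbol z-\boldsymbol u\rangle.
$$

We also have $V(\boldsymbol y+\boldsymbol z)\ge V(\boldsymbol y)+\langle\theta',\boldsymbol z\rangle$. Therefore

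$$
V(\boldsymbol y+\boldsymbol z)-V(\boldsymbol y)-\langle\theta',\boldsymbol z\rangle\ge\big(\langle\boldsymbol v,\boldsymbol z\rangle-r\|\boldsymbol v\|\big)_+.\tag{8}
$$

Set $\boldsymbol z=2r\xi$ and average over $\xi$. Since $\mathbb E(2\xi_1-1)_+>0.39$, we obtain $V_{4r^2}(\boldsymbol y)-V(\boldsymbol y)\ge0.39\,r\|\boldsymbol v\|$. The left side does not depend on $\boldsymbol u$, $\theta$ or $\theta'$. Hence

$$
\omega_r(\boldsymbol y)\le\frac{V_{4r^2}(\boldsymbol y)-V(\boldsymbol y)}{0.39\,r^2}.\tag{9}
$$

For $t>0$, the map $\nabla V_t$ is smooth, has bounded derivatives and takes values in $\Theta$. Its divergence is nonnegative because $V_t$ is convex. The heat equation, Tonelli's theorem and Definition 1 give

$$
\mathbb E\big[V_{4r^2}(\boldsymbol y)-V(\boldsymbol y)\big]=\frac12\int_0^{4r^2}\mathbb E\operatorname{div}\nabla V_t(\boldsymbol y)\,dt\le2r^2\tau.
$$

With Eq. (9), this yields $\mathbb E\,\omega_r\le2\tau/0.39\le6\tau$. ∎

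## Appendix B. Proof of Theorem 4

Take $d=N=mn$, and let $\mathbf X_i$ select the $i$-th block of $n$ features. Set

$$
\rho=\zeta=0,\qquad\lambda=\frac1{2\sqrt n},\qquad\gamma=\frac1{4\sigma\sqrt N}.
$$

Each row of $\mathcal X^T\theta$ has at most one nonzero entry, so $f(\theta)=\sum_j(|\theta(j)|-\lambda)_+^2/(2\gamma)$. Consider the events

$$
E_1=\{\|\boldsymbol y\|^2\le3N\sigma^2\},\qquad E_2=\{\min_j|y(j)|\le r\}.
$$

On $E_1$, define $\theta'(j)=\gamma y(j)+\lambda\operatorname{sign}y(j)$. Each block of $\theta'$ has norm at most $\sqrt3/4+1/2<1$, and $\nabla f(\theta')=\boldsymbol y$. Thus $\theta'\in S(\boldsymbol y)$.

On $E_1\cap E_2$, choose $j$ with $|y(j)|\le r$, and let $\boldsymbol u$ change that response to zero. Replacing $\theta'(j)$ by $-\lambda\operatorname{sign}y(j)$ gives a point of $S(\boldsymbol y+\boldsymbol u)$. So $\omega_r\ge2\lambda/r$ almost surely on this event.

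Markov's inequality gives $\mathbb P(E_1)\ge2/3$. Put $x=Nr/\sigma\le1$. Each coordinate satisfies $\mathbb P(|y(j)|\le r)\ge0.48\,r/\sigma$, so

$$
\mathbb P(E_2)\ge1-e^{-0.48x}\ge0.38x.
$$

Both events are decreasing in the independent variables $|y(j)|$. By Harris's inequality they are positively correlated, so $\mathbb P(E_1\cap E_2)\ge x/4$. Hence $\mathbb E\,\omega_r\ge\lambda x/(2r)=m\sqrt n/(4\sigma)$. ∎

## Appendix C. Proof of Theorem 5 and Corollary 6

**Correctness.** Let $\theta^+=\operatorname{Step}(\hat\theta,\delta)$. The optimality condition for the projection is

$$
\boldsymbol y-\boldsymbol g-L(\theta^+-\hat\theta)\in\mathcal N_\Theta(\theta^+).
$$

The map $\mathbf I-\nabla f/L$ is nonexpansive, so $\theta^+$ has residual at most

$$
\|\nabla f(\theta^+)-\boldsymbol g-L(\theta^+-\hat\theta)\|\le L\|\theta^+-\hat\theta\|+\delta.\tag{10}
$$

It follows that $\theta$ has residual at most $r$ throughout Algorithm 1, including after initialization.

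Suppose that $\theta\in S(\boldsymbol y+\boldsymbol u)$ with $\|\boldsymbol u\|\le r$, and put $\boldsymbol z=\boldsymbol y-\nabla f(\theta)$. The function $\ell(\cdot)-\langle\theta,\cdot\rangle$ is $2B$-Lipschitz. It vanishes at $\boldsymbol z+\boldsymbol u\in\mathcal N_\Theta(\theta)$. By weak duality,

$$
\mathcal J(\mathbf W(\theta))-\mathcal J^*\le\mathcal J(\mathbf W(\theta))-\mathcal D(\theta)=\ell(\boldsymbol z)-\langle\theta,\boldsymbol z\rangle\le2Br.\tag{11}
$$

This is at most $\epsilon$ at termination. If $\mathbf W(\theta)$ is computed with inner objective error $e$, the same argument adds at most $e+2B\sqrt{2Le}$.

**Length of a stage.** Fix a stage with starting point $\theta$ and scale $r$, and write $\omega=\omega_r(\boldsymbol y)$. Let $\theta_\mu$ minimize $\psi=-\mathcal D+\frac\mu2\|\cdot-\theta\|^2$ over $\Theta$. Comparing it with any $\theta^*\in S(\boldsymbol y)$ gives

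$$
\|\theta_\mu-\theta\|\le\|\theta^*-\theta\|\le\omega r.\tag{12}
$$

The residual bound and strong convexity give $\psi(\theta)-\psi(\theta_\mu)\le r^2/(2\mu)$.

We use Proposition 4 of [20] with exact projections. For a $\mu$-strongly convex, $(L+\mu)$-smooth function and gradient errors of norm at most $\delta$, it states that $k$ steps of the method in step 4 satisfy

$$
\sqrt{\psi(\hat\theta)-\psi(\theta_\mu)}\le(1-q)^{k/2}\sqrt{2(\psi(\theta)-\psi(\theta_\mu))}+\delta\sqrt{\frac2\mu}\sum_{i=1}^k(1-q)^{(k-i)/2}.
$$

The sum is at most $2/q$, and $q\ge2^{-j}/\sqrt2$. Using strong convexity and $k=(9+4j)2^j$, we get

$$
2L\|\hat\theta-\theta_\mu\|\le2\sqrt2\,4^je^{-qk/2}r+8\sqrt2\,8^j\delta\le0.12r+0.09r.\tag{13}
$$

The gradient mapping $\mathcal G(\nu)=L\big(\nu-\Pi(\nu+\nabla\mathcal D(\nu)/L)\big)$ is $2L$-Lipschitz. Optimality of $\theta_\mu$ means that

$$
\theta_\mu=\Pi\big(\theta_\mu+(\nabla\mathcal D(\theta_\mu)-\mu(\theta_\mu-\theta))/L\big).
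$$

By Eq. (12), $\|\mathcal G(\theta_\mu)\|\le\mu\omega r$. The quantity tested in step 5 therefore satisfies

$$
L\|\theta^+-\hat\theta\|+\delta\le\mu\omega r+2L\|\hat\theta-\theta_\mu\|+2\delta\le\mu\omega r+\frac r4.
$$

The test succeeds once $4^j\ge4L\omega$. Summing over $j$, the stage uses

$$
O\big(\sqrt{2+L\omega}\,\log(2+L\omega)\big)\tag{14}
$$

inner solves.

**Total cost.** There are $O(\log\kappa)$ stages, and their scales $r=2^{1-s}LB$, $s=0,1,\dots$, do not depend on $\boldsymbol y$. The function $\sqrt x\log x$ is increasing and concave for $x\ge1$. Applying Jensen's inequality and Theorem 3 to Eq. (14) at each scale proves Eq. (5). No independence between stages is needed.

For every $\boldsymbol y$ we have $\omega_r\le2B/r$. Summing Eq. (14) with this bound gives $O(\sqrt\kappa\log\kappa)$. It also gives $4^j=O(\kappa)$, so $\delta^2/L\ge LB^2\kappa^{-O(1)}$. This proves Theorem 5.

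**The corollary.** Divide $\mathbf X_i$ and $\boldsymbol y_i$ by $\|\mathbf X_i\|_2$, and use the norm $\ell(\boldsymbol z)=\sum_i\|\mathbf X_i\|_2\|\boldsymbol z_i\|_2$. The objective is unchanged, and

$$
L=\frac1\gamma,\qquad B^2=\sum_i\|\mathbf X_i\|_2^2,\qquad\tau\le\sum_i\frac{\|\mathbf X_i\|_2^2\sqrt{n_i}}{\sigma_i}=\gamma K.
$$

Apply Theorem 5 with accuracy $\epsilon/2$, and recover $\mathbf W$ as described after Eq. (11).

If $\lambda\rho=0$, the inner problem has one thresholding term and a quadratic part with condition number at most $1+4\zeta/\gamma$. Every queried point $\nu$ has norm at most $3B$. The inner error at $\mathbf W=0$ is therefore $f(\nu)\le9LB^2/2$. Accelerated proximal gradient reaches the required error in $O(\sqrt{1+\zeta/\gamma}\,\log\kappa)$ steps. ∎

## Appendix D. Proof of Theorem 7

Write $\mathrm w=\mathrm w(\Theta)$. After a translation we may assume that $0\in\Theta$, and we may assume that $\Theta\ne\{0\}$. Put $B=\max_\Theta\|\theta\|$. Since $\mathrm w\ge\mathbb E\langle\theta,\xi\rangle_+$ for each $\theta\in\Theta$, we have $B\le\sqrt{2\pi}\,\mathrm w$.

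**Reduction to smooth maps.** A maximal monotone operator with bounded domain is surjective, so $S(\boldsymbol y)$ is never empty. For $s=r/B$, the map $M=(T+s\mathbf I)^{-1}$ is defined everywhere, monotone, Lipschitz and $\Theta$-valued. If $\theta\in S(\boldsymbol y')$, then $\theta=M(\boldsymbol y'+s\theta)$. Hence $r\omega_r(\boldsymbol y)$ is at most the oscillation of $M$ on the ball of radius $2r$ around $\boldsymbol y$.

Mollification approximates $M$ uniformly and preserves monotonicity and the range. It therefore suffices to prove that, for every smooth monotone $F:\mathbb R^N\to\Theta$ with bounded derivatives and every $r>0$,

$$
\mathbb E\max_{\|\boldsymbol u\|,\|\boldsymbol u'\|\le r}\|F(\boldsymbol y+\boldsymbol u)-F(\boldsymbol y+\boldsymbol u')\|\le\frac{500\,r\mathrm w}\sigma.\tag{15}
$$

**The expected Jacobian.** We first show that

$$
\mathbb E\operatorname{div}F(\boldsymbol y)\le\frac{\mathrm w}\sigma,\qquad\mathbb E\|DF(\boldsymbol y)\|_F\le\frac{7\mathrm w}\sigma.\tag{16}
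$$

By an affine change of variable, assume that $\boldsymbol y=\xi$. Write $DF=\mathbf P+\mathbf Q$, with $\mathbf P$ symmetric and $\mathbf Q$ skew-symmetric. Monotonicity gives $\mathbf P\succeq0$. Put

$$
t=\operatorname{div}F=\operatorname{tr}\mathbf P,\qquad a=\langle F,\xi\rangle,\qquad h=\max_{\theta\in\Theta}\langle\theta,\xi\rangle.
$$

Then $\|\mathbf P\|_F\le t$ and $a\le h$. Gaussian integration by parts gives $\mathbb Et=\mathbb Ea\le\mathrm w$, which is the first bound.

For a test function $\varphi$, we have $\mathbb E[(a-t)\varphi]=\mathbb E\langle F,\nabla\varphi\rangle$. Take $\varphi=a-t$ and integrate by parts once more:

$$
\begin{aligned}
\mathbb E(a-t)^2&=\mathbb E\|F\|^2+\sum_{i,j}\mathbb E\,F_i\big(\xi_j\partial_iF_j-\partial_j\partial_iF_j\big)\\
&=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}\big((DF)^2\big).
\end{aligned}
$$

Since $\operatorname{tr}((DF)^2)=\|\mathbf P\|_F^2-\|\mathbf Q\|_F^2\le t^2-\|\mathbf Q\|_F^2$, it follows that

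$$
\mathbb E\|\mathbf Q\|_F^2\le B^2+2\,\mathbb E[at]-\mathbb Ea^2.\tag{17}
$$

The function $h$ is $B$-Lipschitz and $t\ge0$. Thus

$$
\mathbb E[at]\le\mathbb E[ht]=\mathbb E[ha]-\mathbb E\langle\nabla h,F\rangle\le\mathbb E[ha]+B^2.
$$

We have $2ha-a^2\le h^2$, and the Gaussian Poincaré inequality gives $\mathbb Eh^2\le\mathrm w^2+B^2$. So Eq. (17) yields

$$
\mathbb E\|\mathbf Q\|_F^2\le4B^2+\mathrm w^2\le(8\pi+1)\mathrm w^2<36\,\mathrm w^2.
$$

Together with $\mathbb E\|\mathbf P\|_F\le\mathrm w$, this proves Eq. (16).

**Gaussian averages.** Let $\eta=4r$, and let $\xi$ now be independent of $\boldsymbol y$. For fixed $\boldsymbol y$, define

$$
\bar F=\mathbb E_\xi F(\boldsymbol y+\eta\xi),\qquad H(\xi)=F(\boldsymbol y+\eta\xi)-\bar F,
$$

$$
\alpha=\mathbb E_\xi\operatorname{div}F(\boldsymbol y+\eta\xi),\qquad\beta=\mathbb E_\xi\|H(\xi)\|.
$$

Pisier's inequality [19] gives

$$
\beta\le\frac\pi2\,\eta\,\mathbb E_\xi\|DF(\boldsymbol y+\eta\xi)\|_F.
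$$

To see this, take an independent copy $\xi'$ and integrate $F$ along the path $\boldsymbol y+\eta(\xi\cos s+\xi'\sin s)$ for $0\le s\le\pi/2$. Position and velocity are independent at each $s$.

The vector $\boldsymbol y+\eta\xi$ is an isotropic Gaussian with standard deviation at least $\sigma$. By Eq. (16),

$$
\mathbb E\alpha\le\frac{\mathrm w}\sigma,\qquad\mathbb E\beta\le\frac{44\,r\mathrm w}\sigma.\tag{18}
$$

**The worst direction.** Fix $\boldsymbol y$ and $\|\boldsymbol u\|\le r$, and suppose that $\boldsymbol v=F(\boldsymbol y+\boldsymbol u)-\bar F$ is nonzero. Monotonicity gives, for every $\xi$,

$$
\langle\boldsymbol v,\eta\xi-\boldsymbol u\rangle\le\langle H(\xi),\eta\xi-\boldsymbol u\rangle.\tag{19}
$$

Multiply by $\varphi(\xi)=\Phi(\langle\boldsymbol v,\xi\rangle/\|\boldsymbol v\|)$, where $\Phi$ is the standard normal distribution function, and average over $\xi$. We have

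$$
0\le\varphi\le1,\qquad\|\nabla\varphi\|\le\frac1{\sqrt{2\pi}},\qquad\mathbb E\varphi=\frac12,\qquad\mathbb E[\varphi\xi]=\frac{\boldsymbol v}{2\sqrt\pi\|\boldsymbol v\|}.
$$

The left side becomes at least $(2/\sqrt\pi-1/2)r\|\boldsymbol v\|\ge0.62\,r\|\boldsymbol v\|$. On the right, integration by parts and $\operatorname{div}F\ge0$ give

$$
\mathbb E_\xi[\varphi\langle H,\xi\rangle]=\eta\,\mathbb E_\xi[\varphi\operatorname{div}F(\boldsymbol y+\eta\xi)]+\mathbb E_\xi\langle\nabla\varphi,H\rangle\le\eta\alpha+\frac\beta{\sqrt{2\pi}}.
$$

The right side is therefore at most $16r^2\alpha+2.6\,r\beta$. Hence $\|\boldsymbol v\|\le26\,r\alpha+5\beta$ for all $\|\boldsymbol u\|\le r$ simultaneously. Doubling this bound and using Eq. (18) proves Eq. (15). ∎

## Appendix E. Proof of Theorem 8

The operator $T=G+A$ is maximal monotone, and steps 3 and 4 give $\boldsymbol v_{k+1}\in T(\theta_{k+1})-\boldsymbol y$. For completeness, we recall the argument of [8, 13] that within a stage

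$$
\|\boldsymbol v_k\|\le\frac{2L\|\theta_0-\theta^*\|}k\qquad\text{for all }k\ge1\text{ and }\theta^*\in S(\boldsymbol y).\tag{20}
$$

Put

$$
\boldsymbol e=G(\nu)-G(\theta_{k+1}),\qquad\boldsymbol p=L(\boldsymbol b-\theta_{k+1})=\boldsymbol v_{k+1}+\boldsymbol e,\qquad\boldsymbol s=\boldsymbol v_{k+1}-\frac k{k+1}\boldsymbol v_k.
$$

Since $L(\nu-\theta_{k+1})=\boldsymbol s+\boldsymbol e$, Lipschitz continuity gives $\|\boldsymbol e\|\le\|\boldsymbol s+\boldsymbol e\|$. Consequently

$$
2\langle\boldsymbol s,\boldsymbol p\rangle\ge2\langle\boldsymbol s,\boldsymbol v_{k+1}\rangle-\|\boldsymbol s\|^2=\|\boldsymbol v_{k+1}\|^2-\frac{k^2}{(k+1)^2}\|\boldsymbol v_k\|^2.\tag{21}
$$

The definition of $\boldsymbol b$ gives the two identities

$$
k(k+1)(\theta_{k+1}-\theta_k)=-k(\theta_k-\theta_0)-\frac{k(k+1)}L\boldsymbol p=-(k+1)(\theta_{k+1}-\theta_0)-\frac{(k+1)^2}L\boldsymbol p.
$$

Substitute them into $k(k+1)\langle\boldsymbol v_{k+1}-\boldsymbol v_k,\theta_{k+1}-\theta_k\rangle\ge0$, which holds by monotonicity for $k\ge1$ and trivially for $k=0$. The result is

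$$
(k+1)\langle\boldsymbol v_{k+1},\theta_{k+1}-\theta_0\rangle-k\langle\boldsymbol v_k,\theta_k-\theta_0\rangle\le-\frac{(k+1)^2}L\langle\boldsymbol s,\boldsymbol p\rangle.
$$

With Eq. (21), this shows that

$$
\frac{k^2}{2L}\|\boldsymbol v_k\|^2+k\langle\boldsymbol v_k,\theta_k-\theta_0\rangle
$$

is nonincreasing in $k$. It is zero at $k=0$. Since $\langle\boldsymbol v_k,\theta_k-\theta^*\rangle\ge0$, Eq. (20) follows.

The first stage ends after one iteration, because $\|\theta_0-\theta^*\|\le\Delta$. A later stage with target $r$ starts at a point of $S(\boldsymbol y+\boldsymbol u)$ with $\|\boldsymbol u\|\le2r$. So $\|\theta_0-\theta^*\|\le2r\omega_{2r}(\boldsymbol y)$, and by Eq. (20) the stage has at most $1+4L\omega_{2r}(\boldsymbol y)$ iterations. There are $O(\log(2+L\Delta/\epsilon))$ stages, and their targets do not depend on $\boldsymbol y$. Summing the bound of Theorem 7 over them proves Eq. (7). ∎
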